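# Technical Note: How Far Capacity Expansion in the Warehouse Problem Survives Rate Limits

Claude

*Autonomous unpublished manuscript*

### Abstract

Al-Gwaiz, Chao and Romeijn showed that capacity expansion projects in the warehouse problem can be scheduled in linear time. We determine how much of this tractability remains when production and sales per period are limited by fixed rates $R$ and $S$, for a warehouse that starts with no stock and no capacity. Suppose that every project adds one unit of capacity. If P $\neq$ NP, the smallest fraction of the optimal net profit that a polynomial time algorithm must give up is, up to an absolute constant factor,
$$\min\left\{\frac1R,\ \frac{\{R\}}{R}+\frac{\|S\|}{S}\right\},$$
where $\{R\}$ is the fractional part of $R$ and $\|S\|$ is the distance from $S$ to the nearest integer. When this quantity is zero, the problem reduces to a minimum cost flow. Otherwise it has no polynomial time approximation scheme. With any two distinct project sizes, any finite rate limit makes the problem strongly NP-hard.

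## 1 Introduction

In the warehouse problem of Cahn [5], a firm that knows its future prices and costs decides when to produce, store and sell a single product. Charnes and Cooper [6] solved it in linear time. Al-Gwaiz, Chao and Romeijn [1] let the firm also choose among $N$ capacity expansion projects, whose costs vary over $T$ periods. In their model the value of a unit of capacity does not depend on how much is already installed. Each project can therefore be timed separately, the linear programming (LP) relaxation is exact, and the problem is solved in time $\mathcal O(NT)$.

This argument requires that the warehouse can be filled or emptied within one period. Storage units that share a pipeline or a grid connection do not have that property. In this note we limit production to $R$ and sales to $S$ units per period, where $R$ and $S$ are fixed and may be infinite, and we start with no stock and no capacity. We say that an algorithm has *loss* $\varepsilon$ if it always earns at least $1-\varepsilon$ times the optimal profit net of investment. Define
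$$\delta(R,S)=\min\left\{\frac1R,\ \frac{\{R\}}{R}+\frac{\|S\|}{S}\right\},\tag{1}$$
where $\{a\}=a-\lfloor a\rfloor$, $\|a\|$ is the distance from $a$ to the nearest integer, and a ratio with infinite denominator is zero. We prove the following.

- (i) If all projects have unit size and $\delta=0$, the problem is solvable in polynomial time.
- (ii) If all projects have unit size and $\delta>0$, attaining loss $\kappa\delta$ is NP-hard, where $\kappa>0$ is an absolute constant.
- (iii) If all projects have unit size, every fixed loss $\varepsilon>\delta$ is attainable in polynomial time.
- (iv) If two distinct project sizes are allowed and either rate is finite, the problem is strongly NP-hard.

Together with [1], these results classify all fixed choices of rates and project sizes. They also reveal an asymmetry. Start from $R=S=10$ with unit projects, and change one rate by a small amount $\sigma$. If $S$ moves in either direction, or if $R$ increases, the best attainable loss is of order $\sigma$. If $R$ decreases, the loss stays bounded away from zero, however small $\sigma$ is.

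Rate limits for a warehouse of given size were studied by Rempala [13] for production, and by Secomandi [14] for both production and sales. Later work treats fixed costs (Wolsey and Yaman [17]), trading bounds with complementarity constraints (Bansal and Günlük [4]), and uncertainty (Halman et al. [10]). The hardness results in that literature concern the operation of the warehouse, which in our model is an LP. On the investment side, Girard [9] sizes a rate-limited storage device when capacity is a continuous variable, and Wu et al. [18] plan discrete storage units in a network by Benders decomposition. We know of no earlier hardness or approximation bounds for the model of [1] with rate limits. The two exact algorithms behind (i) use classical techniques, and our main contribution is the matching pair (ii) and (iii).

Section 2 gives the formulation and the solvable cases. Section 3 proves the lower bounds, and Section 4 presents the matching algorithm. Section 5 discusses what remains open.

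## 2 Capacity Expansion with Rate Limits

In period $t$ the firm first sells $y_t$ units at price $p_t$ and then produces $x_t$ units at unit cost $c_t$. Installing project $n$ in period $t$, written $z_{nt}=1$, costs $g_{nt}$ and adds $b_n>0$ units of capacity from then on. All data are nonnegative rationals. The rates $R,S\in\mathbb Q_{>0}\cup\{\infty\}$ are constants rather than part of the input. With $I_0=B_0=0$, the problem is

$$\mathbf{WH\text{-}R:}\qquad \max\ \sum_{t=1}^T\Big(p_ty_t-c_tx_t-\sum_{n=1}^N g_{nt}z_{nt}\Big)$$

subject to, for all $t$ and $n$,
$$\begin{aligned}
&I_t=I_{t-1}-y_t+x_t, && B_t=B_{t-1}+\textstyle\sum_n b_nz_{nt},\\
&y_t\le I_{t-1},\quad I_t\le B_t, && 0\le x_t\le R,\quad 0\le y_t\le S,\\
&\textstyle\sum_t z_{nt}\le1, && z_{nt}\in\{0,1\}.
\end{aligned}$$

We call a feasible solution a *plan*, call its vector $z$ a *schedule*, and denote the optimal profit by OPT. The best plan with a given schedule is found by an LP. The *relaxation* replaces $z_{nt}\in\{0,1\}$ by $z_{nt}\ge0$. Projects with $b_n=1$ are called *modules*.

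When all projects are modules, each unit of capacity moves between an empty and a full state. Form a network with a root, a node for each project, and nodes $(t,\text{empty})$ and $(t,\text{full})$ for each period.

| Arc | Flow | Upper bound | Cost |
|---|---|---|---|
| root $\to n$ | $\sum_t z_{nt}$ | $1$ | $0$ |
| $n\to(t,\text{empty})$ | $z_{nt}$ | $\infty$ | $g_{nt}$ |
| $(t,\text{empty})\to(t,\text{full})$ | $x_t$ | $R$ | $c_t$ |
| $(t-1,\text{full})\to(t,\text{empty})$ | $y_t$ | $S$ | $-p_t$ |
| $(t,\text{empty})\to(t+1,\text{empty})$ | $B_t-I_t$ | $\infty$ | $0$ |
| $(t,\text{full})\to(t+1,\text{full})$ | $I_t-y_{t+1}$ | $\infty$ | $0$ |

Here $y_1=y_{T+1}=0$, and both nodes of period $T+1$ stand for the root. The feasible circulations are exactly the solutions of the relaxation.

**Proposition 1.** *If all projects are modules, one minimum cost flow computation attains loss $\max\{\{R\}/R,\{S\}/S\}$. In particular, it is exact when each rate is an integer or infinite.*

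*Proof.* Let $\varepsilon$ be the stated loss. An optimal plan multiplied by $1-\varepsilon$ is feasible for the relaxation with rates $\lfloor R\rfloor$ and $\lfloor S\rfloor$. That network has integer bounds, so it has an optimal circulation that is integer. This circulation is a plan. $\square$

The other solvable case uses the decomposition of Clark and Scarf [7].

**Proposition 2.** *If all projects are modules and $R=\infty$, then **WH-R** is solvable in polynomial time for every $S$.*

*Proof.* Let $0\le B_1\le\dots\le B_T\le N$. We claim that the best operating profit after period $t$, given $I_t=I\le B_t$, has the form $w_t(I)+\sum_{\tau>t}f_\tau(B_\tau)$. The functions $w_t$ and $f_\tau$ are concave, piecewise linear and independent of the capacities.

The claim holds with $w_T=0$. Given $w_t$, let $s$ maximize $F(I)=w_t(I)-c_tI$ on $[0,N]$. For $J\le B$, concavity gives
$$\max_{J\le I\le B}F(I)=F(\max\{J,s\})+F(\min\{B,s\})-F(s).$$
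The stock $J$ left after the sale in period $t$ satisfies $J\le B_{t-1}\le B_t$. Hence the claim holds for $t-1$ with
$$\begin{aligned}
f_t(B)&=F(\min\{B,s\})-F(s),\\
w_{t-1}(I)&=\max_{(I-S)^+\le J\le I}\big\{p_t(I-J)+c_tJ+F(\max\{J,s\})\big\}.
\end{aligned}$$

The operating profit is thus $w_0(0)+\sum_tf_t(B_t)$. Each increment $f_t(i)-f_t(i-1)$ is the difference of two LP values, in which capacity steps from $i-1$ to $i$ in period $t$ and in period $t+1$, respectively.

Now send at most one unit of flow through each project $n$, to a node $t$ at cost $g_{nt}$, and then along the path $t,t+1,\dots,T+1$. Join $t$ to $t+1$ by $N$ unit arcs with profits $f_t(i)-f_t(i-1)$, $i=1,\dots,N$. These profits are non-increasing in $i$, so a most profitable integer flow gives an optimal schedule. $\square$

Propositions 1 and 2 solve all cases with unit sizes and $\delta(R,S)=0$.

## 3 Lower Bounds

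We reduce from formulas with at most three literals per clause and at most three occurrences of each variable. Satisfiability of such formulas is NP-complete [16]. Moreover, there is a constant $\gamma\in(0,1)$ for which it is NP-hard to satisfy $(1-\gamma)U$ clauses, where $U$ is the maximum possible number [3, Chapter 8].

Both facts remain true after we repeatedly eliminate variables that occur with one sign only, and rename literals. We may therefore assume that each of the $\nu$ variables occurs once negated, and once or twice unnegated. There are then at least $2\nu/3$ clauses, and half of them can be satisfied, so $\nu\le3U$. Fix $\theta=\gamma/100$.

Our instances have two kinds of periods. A *production period* has selling price zero. A *sales period* has a production cost above every selling price. In any plan we can match the units sold with units produced earlier, and cancel all units that are unsold or sold at no more than their cost. This keeps the plan feasible and does not lower its profit. We may thus assume that production and sales occur only in their own periods and that the warehouse ends empty.

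Each project is *available* only on specified dates. On other dates its cost exceeds all possible revenue, so no plan with nonnegative profit uses them.

The first construction uses $j$ sales periods followed by $a$ production periods. At full rates they raise the stock by $aR-jS$. If this amount is fractional, a new module may be left partly empty, which delays the filling of the next one. The resulting conflicts play the role of overlapping intervals in Spieksma's hardness proof for job interval selection [15]. To get the correct dependence on the rates, we must also keep small the profit that the firm earns regardless of these conflicts.

**Lemma 3.** *Let all projects be modules and let $R<\infty$. Let $a\ge1$ and $j\ge0$ be integers such that $\Gamma=aR-jS>0$ and $\{\Gamma\}\ge\frac12-\theta$, where $jS=0$ if $j=0$. Put*
$$\eta=\min\{1-\{\Gamma\},\tfrac12\},\qquad C=18\lfloor\Gamma\rfloor+9jS/\eta .$$
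*Then attaining loss $\gamma/(2+6C)$ is NP-hard.*

*Proof.* **Construction.** The horizon consists of stages $s=0,\dots,4\nu$ and a closing phase. A stage whose index is divisible by four is a *refill stage* of $\lceil N/R\rceil$ production periods. Every other stage is a *slot*, made of $j$ sales periods followed by $a$ production periods. The closing phase has enough sales periods to sell $N$ units.

Each variable owns three consecutive slots. Its negated occurrence is assigned to the middle slot, and its unnegated occurrences to distinct outer slots.

Let $h_s=1/\eta$ for a slot and $h_s=6$ for a refill stage. Put $v_s=\sum_{i<s}h_i$ and $P=v_{4\nu+1}$. In stage $s$, the production cost in production periods is $v_s$, and the price in sales periods is $v_s+3/\eta$. The closing price is $P$.

A module has *reward* $r$ in stage $s$ if it is available in the first period of that stage at cost $P-v_s-r$. There are three types of modules:

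- $\lceil jS\rceil+2$ *base modules*, with reward $0$ in stage $0$;
- for each slot, $\lfloor\Gamma\rfloor$ *fillers*, with reward $6$ in that slot;
- for each clause, one *clause module*, with reward $2$ in the slots of its literals.

All costs are nonnegative because $P-v_s\ge6$. The instance has polynomial size.

Let $Y_s$ be the sales in stage $s$. Let $I^s$, $B^s$ and $E_s=B^s-I^s$ be the stock, the capacity and the empty space at its end. Summation by parts shows that the operating profit is $(3/\eta)\sum_sY_s+\sum_sh_sI^s$. The investment is $\sum_sh_sB^s$ minus the rewards. Therefore
$$\text{profit}=\text{rewards}+\frac3\eta\sum_sY_s-\sum_sh_sE_s.\tag{2}$$

**From a plan to an assignment.** Take a plan with profit $\Pi\ge0$. The refill stages contribute at most zero to (2). Number the slots of one variable $1,2,3$, and let $u_i\in\{0,1\}$ indicate whether a clause module is installed in slot $i$.

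If a filler of these slots is not installed, their rewards total at most $18\lfloor\Gamma\rfloor$. They then contribute at most $C$, and we set the variable arbitrarily.

Suppose that all their fillers are installed. Put $d_i=jS-Y_i\ge0$ and define
$$e_0=0,\qquad e_i=(e_{i-1}+u_i-1+\eta)^+ .$$
Production in a slot is at most $aR$, so $E_i\ge(E_{i-1}+u_i-\{\Gamma\}-d_i)^+$. Since $\{\Gamma\}\le1-\eta$, induction gives $E_i\ge e_i-(d_1+\dots+d_i)$. It follows that
$$\frac3\eta\sum_{i=1}^3Y_i-\frac1\eta\sum_{i=1}^3E_i\le\frac{9jS}{\eta}-\frac1\eta\sum_{i=1}^3e_i .$$
Also $e_1=\eta u_1$, and $e_i\ge\eta u_i(1+u_{i-1})$ for $i=2,3$. The three slots thus contribute at most
$$C+u_1+u_2+u_3-u_1u_2-u_2u_3=C+u_2+(1-u_2)(u_1+u_3).$$
Set the variable to false if $u_2=1$ and to true otherwise. The excess over $C$ then counts clause modules in slots of true literals. Each module is installed at most once, so the resulting assignment satisfies at least $\Pi-\nu C$ clauses.

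**From an assignment to a plan.** Take an assignment that satisfies $U$ clauses. Install all base modules and fillers, and install the module of each satisfied clause in the slot of one true literal. Sell $jS$ units in each slot, produce as much as possible in production periods, and sell everything in the closing phase.

Every refill stage ends with the warehouse full. In the slots of a variable we have $E_i=(E_{i-1}+u_i-\{\Gamma\})^+$. At most two units of space are empty at the end of the stage before a slot, so the base modules make its sales feasible.

No two adjacent slots both receive a clause module, and $\eta\le\frac12$. Hence $e_i=\eta u_i$. If $\{\Gamma\}\ge\frac12$, then $E_i=e_i$. Otherwise $\eta=\frac12$ and $E_i\le e_i+i\theta$. In both cases (2) gives
$$\mathrm{OPT}\ge\nu C+U-12\theta\nu .$$

A plan with loss $\varepsilon=\gamma/(2+6C)$ therefore yields an assignment that satisfies at least
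$$U-12\theta\nu-\varepsilon(\nu C+U)\ge\big(1-36\theta-\varepsilon(1+3C)\big)U\ge(1-\gamma)U$$
clauses. $\square$

It remains to choose $a$ and $j$ so that $C$ is small.

**Theorem 4.** *There is an absolute constant $\kappa>0$ with the following property. For all fixed rates with $\delta(R,S)>0$, attaining loss $\kappa\,\delta(R,S)$ in **WH-R** is NP-hard, even when all projects are modules.*

*Proof.* Since $\delta>0$, the rate $R$ is finite.

First suppose that $f=\{R\}>0$. Take $j=0$ and $a=\lceil1/(2f)\rceil$. Then $\frac12\le af<1$, so $\{\Gamma\}=af$ and $C\le18R/f$. As $R/f\ge1$, Lemma 3 shows that it is NP-hard to attain loss
$$\frac{\gamma}{110}\cdot\frac{\{R\}}R.\tag{3}$$

Next suppose that $S$ is finite and $\sigma=\|S\|>0$. We claim that some positive integer $j\le1/\sigma$ satisfies
$$\tfrac12-\theta\le\{-jS\}\le1-2\theta .$$
If $\{S\}=\sigma$, take $j=\lfloor1/(2\sigma)\rfloor$. Then $\{-jS\}=1-j\sigma\in[\frac12,\frac34)$. Otherwise $\{-S\}=\sigma$, and we take the least $j$ with $j\sigma\ge\frac12-\theta$. Either $j=1$, or both $(j-1)\sigma$ and $\sigma$ are below $\frac12-\theta$. In each case $j\sigma\le1-2\theta$, which proves the claim.

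Put $a=\lfloor jS/R\rfloor+1$ and $W=R+S/\sigma\ge1$. Then $0<\Gamma\le R$ and $aR\le W$. There are two possibilities.

- If $a\{R\}>\theta$, then $\{R\}/R>\theta/W$, and we use (3).
- If $a\{R\}\le\theta$, then $\{\Gamma\}=a\{R\}+\{-jS\}$ lies in $[\frac12-\theta,1-\theta]$. Hence $\eta\ge\theta$ and $C\le18W/\theta$, and we use Lemma 3.

Either way, it is NP-hard to attain loss
$$\frac{\gamma\theta}{110\,W}\ \ge\ \frac{\gamma\theta}{220}\min\left\{\frac1R,\frac{\|S\|}S\right\}.\tag{4}$$

By (1), at least one of $\{R\}/R$ and $\min\{1/R,\|S\|/S\}$ is $\delta/2$ or more. The theorem follows from (3) and (4) with $\kappa=\gamma\theta/440$. $\square$

Both solvable cases of §2 disappear when a second size is allowed. The proof adapts reductions for scheduling jobs of two lengths [2, 8, 12].

**Theorem 5.** *Fix two distinct positive rational sizes, and fix rates of which at least one is finite. Then **WH-R** with projects of these sizes is strongly NP-hard.*

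*Proof.* Rescale so that the sizes are coprime integers $\alpha<\beta$, called small and large. Let $Q$ be a common integer multiple of $\alpha\beta$ and the finite rates.

Create $2\nu$ cycles, one for each literal. Cycle $i$ consists of production periods with cost $0$, followed by sales periods with price $2$. If $R<\infty$, it has $iQ/R$ production periods and enough sales periods to empty the warehouse. Otherwise it has one production period and $iQ/S$ sales periods.

Projects are available only at the starts of cycles. If $B^i$ is the capacity in cycle $i$, the best operating profit is $2\sum_i\min\{B^i,iQ\}$. A project of size $b$ and reward $r\in\{0,1\}$ costs $b(2\nu-i+1)-r$ in a cycle $i$ where it is available. Hence
$$\text{profit}=\text{rewards}+\sum_i iQ-\sum_i|B^i-iQ|.\tag{5}$$

The following projects have reward one:

- a large project for each variable, available in the cycles of its two literals;
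- a small project for each clause, available in the cycles of its literals;
- $(Q-\alpha\beta)/\alpha$ small fillers for each cycle, available only there.

Each cycle also has its own $\beta$ small and $\alpha-1$ large projects with reward zero.

By (5), the profit reaches $\sum_i iQ$ plus the sum of all rewards exactly when every rewarded project is installed and every cycle adds capacity $Q$. Apart from its fillers, a cycle must then add $\alpha\beta$. By coprimality, it does so with either $\beta$ small or $\alpha$ large projects.

Given such a schedule, declare a literal false if its cycle contains the variable's project. That cycle contains no clause project, so every clause has a true literal. Conversely, given a satisfying assignment, place each variable project at its false literal and each clause project at a true literal. No cycle receives more than $2\le\beta$ clause projects, so the projects with reward zero can complete every cycle. All numbers are polynomially bounded. $\square$

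## 4 A Matching Approximation Algorithm

In this section all projects are modules. Proposition 1 falls short of (1) in two situations: when $1/R$ is the smaller term, and when $S$ lies just below an integer.

The relaxation alone cannot close this gap. Suppose that production is free for many periods, there is one later opportunity to sell at a large price $P$, and many modules are available at cost $P-1$. The relaxation earns $S$, whereas $\mathrm{OPT}=\lfloor S\rfloor$.

The example also shows that net profit can be a small difference of large quantities. We therefore fix the first few modules by enumeration, and then round so that the expectation of *every* variable is multiplied by the same factor $\rho$.

Let $R$ and $S$ be finite, and fix a rational $\rho$ with
$$0<\rho<\max\left\{1-\frac1R,\ \frac{\lfloor R\rfloor}{R}\cdot\frac{S}{\lceil S\rceil}\right\}.\tag{6}$$
Choose integers $k\ge S$ and $q\ge R$ such that $\rho q$ is an integer, and put $\lambda=S/k\le1$ and $\rho_1=\rho+2/q$. We require $\rho_1\le1$ and at least one of
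$$\rho_1R+\lambda+1\le R,\tag{7}$$
$$\rho_1R/\lambda+1/(\rho q)\le\lfloor R\rfloor.\tag{8}$$
If $\rho<1-1/R$, then (7) holds for large $k$ and $q$. Otherwise (8) holds for $k=\lceil S\rceil$ and large $q$.

We also use a standard consequence of flow integrality. Any rational circulation can be written, in polynomial time, as a convex combination of polynomially many integer circulations, each of which rounds the flow on every arc up or down. We call this a *rounding decomposition*.

**Algorithm 1** (Capacity Expansion with Fractional Rates).

*Step 1:* Record every schedule with at most $q^2+q$ modules.

*Step 2:* Enumerate $K\in\{q,2q,\dots,q^2\}$, a period $t^*$, and a schedule $G$ of $K$ modules installed by period $t^*$. Let $B^G_t$ be the capacity supplied by $G$. Solve the relaxation with $G$ fixed and with the added constraints
$$I_t\le B^G_t\quad(t\le t^*),\qquad I_{t^*}=K.$$
If none of these programs is feasible, go to Step 4. Otherwise keep a most profitable solution, and let $(\bar x,\bar y,\bar z,\bar I)$ be $\rho$ times that solution.

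*Step 3:* For $t\ge t^*$ let $M_t=\max_{t^*\le\tau\le t}\bar I_\tau$. Put $m_t=M_t-M_{t-1}$ for $t>t^*$, and $m_t=0$ otherwise. Compute a rounding decomposition of the circulation with investments $\bar z_{nt}$ for $n\notin G$, production $m_t$, and no sales. Record the union of each of its schedules with each subset of $\rho K$ modules of $G$.

*Step 4:* Find the best plan for each recorded schedule, and return the best of these.

The circulation in Step 3 exists. Indeed, $M_{t^*}=\rho K$, and $\bar I_t-\rho K$ is at most the capacity supplied by $\bar z$ outside $G$. That capacity is non-decreasing, so it also bounds $M_t-\rho K$. For fixed $q$, the algorithm runs in polynomial time.

The analysis splits a plan into *layers*. Number its modules in order of installation. Whenever the stock is $\ell$, let module $h$ hold $\min\{1,(\ell-h+1)^+\}$. A layer is empty until its module is installed. All layers move in the same direction as the stock, and they sum to it. Hence any subset of the modules, each operating its own layer, is again a plan, and profit is additive over modules. In an optimal plan, every module has nonnegative profit.

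**Lemma 6.** *Either Step 1 records an optimal schedule, or the best program in Step 2 has value at least $(1-1/q)\mathrm{OPT}$.*

*Proof.* Take an optimal plan. If its stock never exceeds $q^2+q$, all later modules can be dropped and Step 1 applies.

Otherwise we use a shifting argument as in [11]. One of the $q$ disjoint groups of modules $\{K+1,\dots,K+q\}$, with $K\in\{q,2q,\dots,q^2\}$, has profit at most $\mathrm{OPT}/q$. Delete that group. The stock becomes $\min\{I_t,K\}+(I_t-K-q)^+$.

Let $t^*$ be the first period with $I_t\ge K$. Since $I_{t^*}<K+R\le K+q$, the new stock in that period is exactly $K$. The new plan is therefore feasible in Step 2, with $G$ consisting of the first $K$ modules. $\square$

**Lemma 7.** *If Step 3 is reached, there is a random plan whose schedule is always recorded and whose expectation is $(\bar x,\bar y,\bar z)$.*

*Proof.* **Investments and early periods.** Keep a uniformly random subset of $\rho K$ modules of $G$. Through period $t^*$, let them operate their layers of the unscaled solution from Step 2. This is possible because $I_t\le B_t^G$ in these periods. The expectations are as required, and the stock at the end of period $t^*$ is exactly $\rho K$.

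Independently, draw an integer circulation from the decomposition in Step 3 and install its modules. Let $m'_t$ be its production, and put $M'_t=\rho K+\sum_{\tau\le t}m'_\tau$. For $t\ge t^*$, the numbers $m'_t$ and $M'_t$ round $m_t$ and $M_t$ up or down, and have these as their expectations. The installed capacity is at least $M'_t$.

**Operations after $t^*$.** Measure the stock downward from its running maximum, after the sale and at the end of the period:
$$A_t=M_{t-1}-(\bar I_{t-1}-\bar y_t),\qquad D_t=M_t-\bar I_t .$$
Then
$$\bar y_t=A_t-D_{t-1},\qquad \bar x_t=(A_t-D_t)+m_t.\tag{9}$$
We have $D_{t^*}=0$, and $D_t=0$ whenever $m_t>0$. Consequently $D_{t-1}$ and $D_t$ both lie in $[0,A_t]$, and $A_t\le M_{t-1}$.

Cut the periods after $t^*$ into blocks, ending a block at each period with $m_t>0$ and at $T$. Within a block, $M_{t-1}$ has a constant value $M\ge\rho q$, and $M'_{t-1}$ has a constant value $M'>0$. Write $m$ and $m'$ for $m_t$ and $m'_t$ in its last period. Put
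$$L=\left\lceil\frac{M+1}\lambda\right\rceil,\qquad \psi(w)=\frac{M'}L\left\lfloor\frac{Lw}M+\phi\right\rfloor,$$
where the random offset $\phi\in[0,1)$ is chosen below. For the periods of the block, define
$$y'_t=\psi(A_t)-\psi(D_{t-1}),\qquad x'_t=\psi(A_t)-\psi(D_t)+m'_t.\tag{10}$$

The function $\psi$ is non-decreasing, with $\psi(0)=0$ and $\psi(M)=M'$. So the quantities in (10) are nonnegative, and consecutive blocks fit together. The stock after the sale is $M'-\psi(A_t)\ge0$. At the end of the period it is $M'_t-\psi(D_t)\le M'_t$. It remains to check the expectations and the rates.

**Expectations.** Let $\widehat{\mathbb P}$ be the probability measure with density $M'/M$ relative to the original one. Under it, $m'$ has mean
$$\hat m=m+\frac{\mathbb E[(M'-M)(m'-m)]}{M}\le m+\frac1M .$$
Given the circulation, draw $\phi$ uniformly from
$$\{\phi\in[0,1):\lceil\hat m-\phi\rceil=m'\}.$$
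The variable $m'$ takes at most two consecutive integer values. These sets therefore partition $[0,1)$, and the length of each is the $\widehat{\mathbb P}$-probability of the corresponding value. Thus $\phi$ is uniform under $\widehat{\mathbb P}$, and
$$\mathbb E\,\psi(w)=\frac ML\,\widehat{\mathbb E}\left\lfloor\frac{Lw}M+\phi\right\rfloor=w .$$
Comparing (9) and (10) gives $\mathbb E x'_t=\bar x_t$ and $\mathbb E y'_t=\bar y_t$.

**Rates.** Since $M'\le M+1$ and $\lambda\le1$,
$$\frac{M'}L\le\lambda,\qquad 1\le\frac{\lambda L}M\le1+\frac2M\le\frac{\rho_1}\rho.\tag{11}$$
From $\bar y_t\le\rho S$ we get $L\bar y_t/M\le\rho_1S/\lambda\le k$. The two floors in $y'_t$ then differ by at most $k$, so $y'_t\le\lambda k=S$.

For production, put $d=A_t-D_t$, so that $d+m_t=\bar x_t\le\rho R$. Let $\Delta$ be the difference of the two floors in $x'_t$. Then $0\le\Delta\le\lceil Ld/M\rceil$ and $x'_t\le\lambda\Delta+m'_t$.

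If (7) holds, then by (11),
$$x'_t\le\frac{\lambda L}M\,d+\lambda+m_t+1\le\rho_1R+\lambda+1\le R .$$

If (8) holds, it suffices to show that $\Delta+m'_t\le\lfloor R\rfloor$. When $m_t=0$, we have $m'_t=0$ and $\Delta\le\lceil\rho_1R/\lambda\rceil\le\lfloor R\rfloor$. When $m_t>0$, we have $D_t=0$, and the choice of $\phi$ gives
$$\Delta+m'_t=\left\lfloor\frac{Ld}M+\phi\right\rfloor+\lceil\hat m-\phi\rceil<\frac{Ld}M+\hat m+1\le\frac{\rho_1R}\lambda+\frac1{\rho q}+1\le\lfloor R\rfloor+1 .$$
The left side is an integer, so it is at most $\lfloor R\rfloor$. $\square$

**Theorem 8.** *Fix the rates $R,S$ and a number $\varepsilon>\delta(R,S)$. If all projects are modules, loss $\varepsilon$ is attainable in polynomial time.*

*Proof.* We may assume that $\varepsilon<1$ and, by Proposition 2, that $R<\infty$. If $S=\infty$, Proposition 1 attains loss $\{R\}/R=\delta$. If $\{S\}\le\frac12$ and the second term attains the minimum in (1), Proposition 1 again attains loss at most $\delta$.

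In the remaining cases the right side of (6) is at least $1-\delta$. This is immediate when $\delta=1/R$. Otherwise $\lceil S\rceil-S=\|S\|$, and
$$\frac{\lfloor R\rfloor}R\cdot\frac S{\lceil S\rceil}\ge1-\frac{\{R\}}R-\frac{\|S\|}S=1-\delta .$$
We can therefore choose $\rho$ and $q$ with $\rho(1-1/q)\ge1-\varepsilon$. Profit is linear, so Lemmas 6 and 7 show that some recorded schedule earns at least $\rho(1-1/q)\mathrm{OPT}$. Step 4 returns a plan at least as good. $\square$

## 5 Conclusion

Assume P $\neq$ NP, and fix the rates and the permitted project sizes. Capacity expansion is then solvable in polynomial time in exactly three situations:

- there are no rate limits, which is the case solved in [1];
- all projects have the same size and production is unlimited;
- all projects have the same size and each finite rate is a whole multiple of it.

For identical projects, Theorems 4 and 8 place the infimum of the attainable losses between $\kappa\delta$ and $\delta$, for every pair of rates.

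Several questions remain. The constant $\kappa$ is small, and we have not tried to optimize it. When $\delta\ge1$, which requires $R\le1$, the upper bound is trivial, and we have not determined whether a positive fraction of the net profit can always be secured. The exponent in the running time of Algorithm 1 depends on $R$, $S$ and $\varepsilon$, and a practical version would need to remove that dependence. Finally, Theorem 5 concerns exact solution only, so the analogue of (1) for projects of different sizes is open.
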